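# Geometric-mean Sample Sizes for Transfer Learning in High-dimensional Ising Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Data from a nearby source allow the interactions of a sparse Ising model to be estimated at the rate of the pooled sample size $N$. We show that this gain does not carry over to prediction or to distribution estimation. With $p$ variables and $n_0$ target samples, a rowwise $\ell_1$ contrast of order $\log p/p$ can reduce the effective sample size from $N$ to $\sqrt{n_0N}$. From this contrast upward, we determine up to constants the minimax rates for nodewise pseudolikelihood, misclassification, and bounded-degree total variation risk, at every width above one. In particular, a bounded-degree target at the smallest such contrast can be learned in total variation exactly when $n_0N\gg p^2\log^2p$, although $N\gg p\log p$ suffices to learn the source. The loss in prediction disappears at contrast $O(1/p)$, at width below one, and under a beta-min condition at the pooled scale. The lower bounds use a bounded-degree model with a first-order phase transition.

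## 1. Introduction

Sparse Ising models are usually fitted one node at a time by $\ell_1$-regularized logistic regression (Ravikumar et al., 2010). When the target sample is small, it is natural to borrow observations from related sources. Kim and Park (2026) study this problem for neighborhoods of size $s$ and sources within $\ell_1$ distance $h$ of the target. Under their conditions, the Trans-Ising estimator has squared $\ell_2$ error of order $s\log p/N$, plus terms that vanish with $h$. Its $\ell_1$ error is of order $s\sqrt{\log p/N}+h$.

Kim and Park screen sources, and assess their real-data fits, by prediction on held-out target observations. Their $\ell_1$ bound implies an excess prediction risk of order $s^2\log p/N+h^2$. One might expect the extra factor $s$ to be removable, at least when the entire source matrix is extremely close to the target matrix.

In this article, we show that it is not removable, and we determine how much improvement is possible. The obstruction is that the parameters of an Ising model also determine the distribution of its covariates. A tiny change can move the model across a phase transition, so that covariates which are nearly uncorrelated in the source move together in the target. Edges that are too weak to detect in the source then add up coherently in the target.

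**Contributions.**

- **Minimax Rates for Prediction:** Theorem 1 gives matching bounds for excess pseudolikelihood and misclassification risk. For small contrasts above a constant multiple of $\log p/p$, the effective sample size is $\max(\sqrt{n_0N},N/s)$. This holds even if source and target have the same conditional law at the node being predicted.

- **Minimax Rates in Total Variation:** Theorem 2 shows that the geometric mean governs estimation of the whole distribution already at bounded degree. Learning the source is cheap, and so is correcting a known source. Doing both requires $n_0N\gg p^2\log^2p$.

- **Conditions for the Pooled Rate:** Theorem 3 restores the pooled prediction rate under a beta-min condition of order $h+\sqrt{\log p/N}$. Corollary 2 shows that bounded degree and vanishing contrast do not imply the Hessian comparability assumed by Kim and Park.

**Notation.** For a symmetric matrix $\theta$ with zero diagonal, let $P_\theta(x)\propto\exp(\sum_{k<l}\theta_{kl}x_kx_l)$ on $\{-1,1\}^p$. Let $\theta_j\in\mathbb R^{p-1}$ be row $j$ without its diagonal entry, and let $S_j$ be its support. The *degree* of $\theta$ is $\max_j|S_j|$, and its *width* is $\max_j\|\theta_j\|_1$. The *contrast* between $\theta$ and $w$ is the width of $\theta-w$. We write $\mu(g)$ for the mean of $g$ under $\mu$, and $\|v\|_\theta^2=\mathbb E_\theta(v^\top X_{\setminus j})^2$.

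**Organization.** Section 2 gives the background, and Section 3 defines the estimators and the hard model. Section 4 states the results, and Section 5 discusses their limits. All proofs are in the Appendix.

## 2. Background

### 2.1 Related Work

The closest work is Kim and Park (2026), which builds on the two-step estimators of Li et al. (2022) and Tian and Feng (2023). He et al. (2024) allow heterogeneous designs and bound parameter error. For parametric covariate shift without sparsity, Ge et al. (2024) obtain the prediction rate $\operatorname{tr}(I_TI_S^{-1})/N$, in terms of the target and source Fisher informations. For a known Ising neighborhood of bounded width this is $O(s/N)$, so it does not reveal the loss found here. Zamolodtchikov (2026) finds nonparametric rates in which the two sample sizes interact.

For Ising models, Devroye et al. (2020) give total variation rates with a single domain. Jayakumar et al. (2024) show that parameters can be learned from samples of one metastable phase. Our results quantify what samples from one phase reveal about another.

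Our upper bounds in Theorems 1 and 2 use standard arguments, and the main contribution is the lower bounds. Hiding many weak coefficients along one direction is the classical argument for sparse linear functionals (Cai and Low, 2004; Cai and Guo, 2017). We hide them along many unknown directions, which limits what the target sample can repair. The hard model adapts the directional ordering of compass models (Nussinov and van den Brink, 2015) to expanders. Its analysis combines a Peierls argument with cluster swaps in the spirit of Houdayer (2001).

### 2.2 Transfer Learning

Let $\Theta(s,h,M)$ be the set of pairs $(\theta,w)$ such that both matrices have width at most $M$, the target $\theta$ has degree at most $s$, and the contrast is at most $h$. We observe $n_0$ samples from $P_\theta$ and $n_1\ge n_0\ge1$ samples from $P_w$, all independent. Put

$$N=n_0+n_1,\qquad \lambda=\sqrt{\log p/N},\qquad \lambda_0=\sqrt{\log p/n_0}.$$

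We state the results for one source. The lower bounds hold for any number of sources, since these may share one parameter.

Throughout, $M>0$ and $\epsilon\in(0,1/2)$ are fixed, $p$ is sufficiently large, and

$$0\le h\le1,\qquad s\lambda\le1,\qquad N\le p^{1/\epsilon}.$$

Constants, including those in $\lesssim$ and $\asymp$, depend only on $M$ and $\epsilon$ unless stated otherwise.

### 2.3 Ising Models

The conditional mean of $X_j$ is $\tanh(\theta_j^\top X_{\setminus j})$, and the nodewise loss at $u$ is $\log(1+e^{-2x_ju^\top x_{\setminus j}})$. Let $\ell_0$ and $\ell_1$ be its averages over the target and source samples.

For any estimated conditional law $\hat P_j$, the excess target pseudolikelihood risk is

$$\mathcal R_j=\sum_xP_\theta(x)\log\frac{P_\theta(x_j\mid x_{\setminus j})}{\hat P_j(x_j\mid x_{\setminus j})}.$$

For a classifier of $X_j$ from $X_{\setminus j}$, let $\mathcal E_j$ be its target error probability minus the Bayes error. Taylor's theorem and Pinsker's inequality give

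$$\mathcal R_j\le\tfrac12\|u-\theta_j\|_\theta^2,\qquad \mathcal E_j\le\sqrt{2\mathcal R_j}.\tag{1}$$

The first bound is for the logistic predictor with coefficient $u$. The second is for the plug-in classifier of any $\hat P_j$.

We write $\mathcal R^*$, $\mathcal E^*$ and $\mathcal T^*$ for the minimax values of $\mathbb E\mathcal R_j$, $\mathbb E\mathcal E_j$ and $\mathbb E\,\mathrm{TV}(\hat P,P_\theta)$ over $\Theta(s,h,M)$. The infima range over all procedures, which need not output Ising models.

## 3. Methodology

### 3.1 Estimators

**Initial Estimation.** Let $\hat w_j$ minimize $\ell_1(u)+2C_1\sqrt{\log p/n_1}\,\|u\|_1$ over $\|u\|_1\le M$, with $C_1$ from Lemma 1. The target lasso is defined in the same way from the target sample.

**Correction Using Target Data.** For a radius $r$, let

$$\hat\theta_j(r)\in\arg\min\{\ell_0(u):\ \|u-\hat w_j\|_1\le r,\ \|u\|_1\le M+1\}.\tag{2}$$

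**Debiased Estimation for Strong Edges.** Compute $\hat w_k$ for every node $k$ from half of the source sample. Let $\mathbb P_n$ denote the average over the other half. For $k\ne j$, put

$$\hat g_k(x)=\exp\Big(-\sum_{l\ne j,k}(\hat w_{jl}x_j+\hat w_{kl}x_k)x_l\Big),\qquad \tilde w_{jk}=\frac12\log\frac{\mathbb P_n[\hat g_k\mathbf 1\{x_j=x_k\}]}{\mathbb P_n[\hat g_k\mathbf 1\{x_j\ne x_k\}]}.$$

This is a doubly robust odds-ratio estimator (Tchetgen Tchetgen et al., 2010) with interaction-screening weights (Vuffray et al., 2016). For a large constant $C_2$, set

$$\tilde\theta_{jk}=\tilde w_{jk}\,\mathbf 1\{|\tilde w_{jk}|>h+C_2\lambda\}.$$

Replace $\tilde\theta_j$ by zero if it is undefined or its $\ell_1$ norm exceeds $M+1$.

### 3.2 A Two-phase Ising Model

**Blocks.** Let $M>1$ and $\beta=(1+M)/2$. Define $B>1$ by $1/B=\tanh(\beta/B)$. A *block* consists of an odd number $R$ of spins, with all pairwise couplings equal to $\beta/R$. Write $B$ times its mean spin as $S=\sigma\varrho$, with $\sigma=\pm1$ and $0<\varrho\le B$. For an isolated block, $\sigma$ is uniform and independent of $\varrho$. The Curie–Weiss law of large numbers gives $\varrho\to1$ in probability as $R\to\infty$ (Ellis, 1985).

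**Sites.** There are constants $\iota>0$ and $n_*$ such that, for each $n\ge n_*$, some 4-regular graph on $n$ vertices has at least $\iota|A|$ edges leaving every set $A$ with $|A|\le n/2$ (Bollobás, 1988). Arrange $q=Km$ *sites* in $K$ rows of length $m$, where $K,m\ge n_*$. Put one such graph on all rows and one on all columns.

Each site $i$ carries two blocks, with scaled means $S_i'$ and $S_i''$. Set $y_i=(S_i'-S_i'')/2$ and $z_i=(S_i'+S_i'')/2$. Let $\pi_\nu$ be the product of the block laws, tilted by $e^{H_\nu}$, where

$$H_\nu=2J\sum_{\text{row edges}}y_iy_{i'}+2J\sum_{\text{column edges}}z_iz_{i'}+\frac\nu2\sum_iS_i'S_i''.\tag{3}$$

This is an Ising model without external field.

**Phases.** Call a site *vertical* if its two blocks have the same sign, and *horizontal* otherwise. For large $J$ there are two phases. In one, most sites are horizontal and the $y_i$ in each row share a random sign. In the other, most sites are vertical and the $y_i$ are nearly uncorrelated. We choose $\nu$ so that the target gives each phase probability $1/2$. The source uses $\nu+h$, which makes the horizontal phase exponentially unlikely in $hq$.

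## 4. Theoretical Analysis

### 4.1 Minimax Rates for Prediction

For $\gamma\ge1$, define

$$\Psi(\gamma)=\frac{s\log p}{N}\min\Big\{s,\sqrt{N/n_0},\gamma\Big\}+\min\{h^2,h\lambda_0,s\lambda_0^2\}.$$

**Theorem 1 (Nodewise prediction).** *For every $M>1$ there is $C_0=C_0(M)$ such that, if $C_0\le s\le p^{1/2-\epsilon}$, then*

$$\Psi(e^{ph/C_0})\ \lesssim\ (\mathcal E^*)^2\ \lesssim\ \mathcal R^*\ \lesssim\ \Psi(e^{ph}).$$

*In particular, if $h\ge h_0:=C_0\log p/p$, then*

$$\mathcal R^*\asymp(\mathcal E^*)^2\asymp\frac{s\log p}{\max(\sqrt{n_0N},\,N/s)}+\min\{h^2,h\lambda_0,s\lambda_0^2\}.$$

*For $M<1$, we have $\mathcal R^*\lesssim\Psi(1)$.*

**Decomposition of the error bound.** The second term of $\Psi$ is the usual price of heterogeneity. It is negligible when $h\le\lambda$, and then the theorem reads as follows.

| Setting | Order of $\mathcal R^*$ |
|---|---|
| $M<1$, or $h=O(1/p)$ | at most $s\log p/N$ |
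| $M>1$, $h\ge h_0$, $N\le s^2n_0$ | $s\log p/\sqrt{n_0N}$ |
| $M>1$, $h\ge h_0$, $N\ge s^2n_0$ | $s^2\log p/N$ |

In all three settings, $\hat w_j$ has squared $\ell_2$ error $O(s\log p/N)$ by Lemma 1. Since the additional factor is at most $e^{ph}$, the smallest contrast that can cause a loss polynomial in $p$ has order exactly $\log p/p$.

Kim and Park's rate condition is $s\lambda+h\lesssim\lambda_0$. Under it, and for $h\ge h_0$, Theorem 1 gives $\mathcal R^*\asymp(s\lambda+h)^2$. The square of their $\ell_1$ rate is therefore the optimal prediction rate over $\Theta(s,h,M)$.

### 4.2 Minimax Rates in Total Variation

**Theorem 2 (Bounded-degree distribution estimation).** *Fix $M>1$ and $s\ge C_0$, and let constants depend on $s$. If $h\ge h_0$ and $n_0\ge p^\epsilon$, then*

$$(\mathcal T^*)^2\asymp\min\Big\{1,\ \frac{p\log p}{n_0},\ \frac{p\log p}{\sqrt{n_0N}}+ph\sqrt{\frac{\log p}{n_0}}\Big\}.$$

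**Corollary 1 (Learning and correcting do not compose).** *In Theorem 2, take $h=h_0$. The following statements concern uniformly consistent estimation in total variation.*

1. *The source $P_w$ can be estimated if $N/(p\log p)\to\infty$.*
2. *If $w$ is known, the target $P_\theta$ can be estimated from $p^\epsilon$ target samples.*
3. *If $w$ is unknown, the target can be estimated if and only if $n_0N/(p\log p)^2\to\infty$.*

For example, take $n_0\asymp p^{1/2}$ and $N\asymp p^{3/2}$. By Lemma 1, the whole target matrix is estimated with vanishing Frobenius error. Yet every estimator of the target distribution has worst-case total variation risk bounded away from zero.

### 4.3 Selection Consistency and Comparability

**Theorem 3 (Strong edges restore the pooled rate).** *Let $(\theta,w)\in\Theta(s,h,M)$ and $N\ge s^3\log^2p$. Suppose $|\theta_{jk}|>2h+2C_2\lambda$ for all $k\in S_j$. Then $\tilde\theta_j$ has the same signed support as $\theta_j$ with probability tending to one, and*

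$$\mathbb E\mathcal R_j\lesssim s/N+h^2.$$

Theorem 2 of Kim and Park requires edges of order at least $\lambda_0$. Theorem 3 lowers this to $h+\lambda$ and uses no target data.

**Remark 1 (A jump at the pooled detection scale).** In the lower bound for the first term of $\Psi$, all edges at node $j$ have size $c\lambda$ for a constant $c>0$. Suppose that $h=h_0\le N^{-1/2}$ and that both theorems apply. Raising the minimum edge size by a constant factor then lowers the minimax risk by a factor of order at least $\min(s,\sqrt{N/n_0})\log p$.

Assumption 3 of Kim and Park bounds the induced $\ell_1$ norm of $H_A^{-1}H_0$ by a constant. Here $H_0$ and $H_A$ are the target and pooled population Hessians of the nodewise loss.

**Corollary 2 (Failure of comparability).** *For every $M>1$, there is a pair with degrees at most $C_0$, widths at most $M$, contrast at most $h_0$ and $\theta_j=w_j$ such that, at the true parameter,*

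$$\|H_A^{-1}H_0\|_1\gtrsim\min(N/n_0,\,p).$$

The class $\Theta(s,h,M)$ does not impose that assumption, so our lower bounds are consistent with their theorems.

## 5. Discussion

Closeness of interaction matrices is enough to transfer parameters at the pooled rate. It is not enough to transfer predictions or distributions at that rate, even at contrast $O(\log p/p)$.

Several questions remain. We do not determine the rate at $M=1$, the constant in the exponent $ph$, or the minimax pseudolikelihood risk summed over all nodes. The degree $C_0$ is large and has not been optimized. Our estimators use $s$, $h$ and $M$, and the one for Theorem 2 maximizes a full likelihood, so we make no claim about its running time.

## References

Bollobás, B. (1988). The isoperimetric number of random regular graphs. *European J. Combin.* 9.

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.* 45.

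Cai, T. T. and Low, M. G. (2004). Minimax estimation of linear functionals over nonconvex parameter spaces. *Ann. Statist.* 32.

Dagan, Y., Daskalakis, C., Dikkala, N. and Kandiros, A. V. (2021). Learning Ising models from one or multiple samples. *STOC*.

Devroye, L., Mehrabian, A. and Reddad, T. (2020). The minimax learning rates of normal and Ising undirected graphical models. *Electron. J. Stat.* 14.

Edwards, R. G. and Sokal, A. D. (1988). Generalization of the Fortuin–Kasteleyn–Swendsen–Wang representation and Monte Carlo algorithm. *Phys. Rev. D* 38.

Ellis, R. S. (1985). *Entropy, Large Deviations, and Statistical Mechanics*. Springer.

Föllmer, H. (1982). A covariance estimate for Gibbs measures. *J. Funct. Anal.* 46.

Ge, J., Tang, S., Fan, J., Ma, C. and Jin, C. (2024). Maximum likelihood estimation is all you need for well-specified covariate shift. arXiv:2311.15961.

He, Z., Sun, Y., Liu, J. and Li, R. (2024). TransFusion: covariate-shift robust transfer learning for high-dimensional regression. arXiv:2404.01153.

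Houdayer, J. (2001). A cluster Monte Carlo algorithm for 2-dimensional spin glasses. *Eur. Phys. J. B* 22.

Jayakumar, A., Lokhov, A. Y., Misra, S. and Vuffray, M. (2024). Discrete distributions are learnable from metastable samples. arXiv:2410.13800.

Kim, J. and Park, S. (2026). Transfer learning in high-dimensional Ising models. arXiv:2607.03005.

Li, S., Cai, T. T. and Li, H. (2022). Transfer learning for high-dimensional linear regression: prediction, estimation and minimax optimality. *J. R. Stat. Soc. B* 84.

Nussinov, Z. and van den Brink, J. (2015). Compass models: theory and physical motivations. *Rev. Mod. Phys.* 87.

O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

Ravikumar, P., Wainwright, M. J. and Lafferty, J. D. (2010). High-dimensional Ising model selection using $\ell_1$-regularized logistic regression. *Ann. Statist.* 38.

Tchetgen Tchetgen, E. J., Robins, J. M. and Rotnitzky, A. (2010). On doubly robust estimation in a semiparametric odds ratio model. *Biometrika* 97.

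Tian, Y. and Feng, Y. (2023). Transfer learning under high-dimensional generalized linear models. *J. Amer. Statist. Assoc.* 118.

Vuffray, M., Misra, S., Lokhov, A. Y. and Chertkov, M. (2016). Interaction screening: efficient and sample-optimal learning of Ising models. *NeurIPS*.

Zamolodtchikov, P. (2026). A minimax theory of nonparametric regression under covariate shift. arXiv:2603.05897.

# APPENDIX

## S.1 Lemmas for Section 4

"With high probability" means with probability $1-O(N^{-1}p^{-2})$. Our estimators have bounded losses and all their rates are at least of order $1/N$. Hence $O(p)$ such failure events do not affect the expected risks.

**Lemma 1 (Nodewise loss).** *Let $\vartheta$ have width at most $M$. Let $\ell$ be the nodewise loss from $n$ samples of $P_\vartheta$, and put $\lambda_n=\sqrt{\log p/n}$.*

(a) *For all $v$, we have $c\|v\|_2^2\le\|v\|_\vartheta^2\le\|v\|_1^2$.*

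(b) *Fix $u^*$ with $\|u^*\|_1\le M+1$. With high probability, for all $u$ with $\|u\|_1\le M+1$,*

$$\ell(u)-\ell(u^*)\ge c\|u-u^*\|_\vartheta^2-C\|u^*-\vartheta_j\|_\vartheta^2-C_1\lambda_n\|u-u^*\|_1.$$

(c) *Suppose $\vartheta_j$ is within $\ell_1$ distance $h$ of an $s$-sparse vector. With high probability, the error $v$ of the lasso in Section 3.1 satisfies*

$$\|v\|_1\lesssim s\lambda_n+h,\qquad \|v\|_\vartheta^2\lesssim\lambda_n(s\lambda_n+h).$$

Bounds of this kind are standard; see Dagan et al. (2021) for variance lower bounds related to (a).

**Lemma 2 (Two phases).** *Let $M>1$. One can choose $J$ and $R$, depending only on $M$, so that the following holds for all $K,m\ge n_*$ and $h\in[0,1]$. There is $\nu_*$ such that $\mu_0=\pi_{\nu_*}$ and $\mu_1=\pi_{\nu_*+h}$ have degree less than $18R$, width at most $(\beta+M)/2$, and contrast at most $h$. Put $Y_i=y_i/B\in[-1,1]$ and $\kappa=1/(4B^4)$.*

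(a) *Both measures are invariant under flipping a row, that is, exchanging the two blocks at all its sites. After adding auxiliary randomness, there is a $\sigma$-field $\mathcal F$ that determines all $|Y_i|$ and a partition of each row into clusters. Given $\mathcal F$, under either measure, $(Y_i)$ is distributed as $(|Y_i|\varepsilon_{C_i})$. Here $C_i$ is the cluster of $i$, and the $\varepsilon_C$ are independent uniform signs.*

(b) *If $i_1,i_2$ share a row and $i_3,i_4$ share a row, then $\mu_0(Y_{i_1}Y_{i_2})\ge\kappa$ and $\mu_0(Y_{i_1}Y_{i_2}Y_{i_3}Y_{i_4})\ge\kappa$.*

(c) *There is $\mathsf V\in\mathcal F$ with $\mu_1(\mathsf V^c)\le e^{-hq/4}$ and $\mu_1(|C_i|^4\mathbf 1_{\mathsf V})\le2$ for every $i$.*

We pad these models with isolated spins to reach $p$ variables. One isolated spin is $X_j$. We treat it as an extra row with a single site, $Y=X_j$, whose flip reverses $X_j$. Properties (a)–(c) remain valid.

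Divide the rows into left and right rows. A *link* $e=(i,i')$ joins a left site to a right site, and $Y_e=Y_iY_{i'}$. A random set $T$ is *$Q$-spread* if $\Pr(A\subseteq T)\le Q^{-|A|}$ for every set $A$. Expanding the product shows that then

$$\mathbb E\prod_{e\in T}(1+b_e)\le\exp\Big(\sum_eb_e/Q\Big)\qquad\text{for all }b_e\ge0.\tag{4}$$

A *$(d,t,Q)$-design* is a random pair $(L,T)$ with two properties:

- $L$ is a $Q$-spread set of $d$ left–right pairs of rows.
- $T$ consists of exactly $t$ links for each pair in $L$, and is $tQ$-spread given $L$.

For $a>0$, put

$$f_T=a\sum_{e\in T}Y_e,\qquad \omega=\sqrt d\,ta,\qquad \mu_r^T\propto e^{f_T}\mu_r\quad(r=0,1).$$

**Lemma 3 (Hidden links).** *There are $c_*,\xi,Q_*>0$, depending only on $M$, with the following property. Let $(L,T)$ be a $(d,t,Q)$-design with*

$$Q\ge Q_*,\qquad \omega\le c_*,\qquad n_0t^2a^2\le c_*\log Q.$$

*Let the target be $\mu_0^T$, and suppose that either*

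(i) *the source is $\mu_0$; or*

(ii) *the source is $\mu_1^T$, with $Na^2\le c_*\log Q$ and $t^2\le e^{hq/4}$.*

*Then every function $\phi:\{-1,1\}^p\to[-1,1]$ computed from the data satisfies*

$$\mathbb E\,\mu_0(|f_T|-\phi f_T)\ge\xi\omega,$$

*where the expectation is over the design and the data.*

## S.2 Proofs

### S.2.1 Proof of Lemma 1

(a) Let $e_k=X_k-\tanh(\vartheta_k^\top X_{\setminus k})$. Let $\partial_kg$ be half the difference between the values of $g$ at $x_k=1$ and $x_k=-1$. Conditioning on $X_{\setminus k}$ gives

$$\mathbb E[e_kg]=\mathbb E[\operatorname{sech}^2(\vartheta_k^\top X_{\setminus k})\,\partial_kg].$$

We have $\partial_ke_k=1$ and $|\partial_ke_l|\le|\vartheta_{kl}|$ for $l\neq k$. Hence

$$\mathbb E(v^\top e)^2\le(1+M)\|v\|_2^2,\qquad \mathbb E[(v^\top e)(v^\top X)]\ge\operatorname{sech}^2(M)\|v\|_2^2.$$

Cauchy–Schwarz gives the lower bound. The upper bound is immediate.

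(b) Let $v=u-u^*$, and let $\hat\Sigma$ be the empirical second-moment matrix. Taylor's theorem gives

$$\ell(u)-\ell(u^*)\ge\nabla\ell(u^*)^\top v+\tfrac12\operatorname{sech}^2(M+1)\,v^\top\hat\Sigma v.$$

By Hoeffding's inequality, all entries of $\nabla\ell(u^*)$ and $\hat\Sigma$ are within $C\lambda_n$ of their means with high probability. Replacing them by their means costs $O(\lambda_n\|v\|_1)$, because $\|v\|_1\le2M+2$. Finally, $|\mathbb E\nabla\ell(u^*)^\top v|\le\|u^*-\vartheta_j\|_\vartheta\|v\|_\vartheta$, and Young's inequality gives (b).

(c) Let $A$ be the support of the sparse vector. Optimality and (b), with $u^*=\vartheta_j$, give

$$c\|v\|_\vartheta^2+C_1\lambda_n\|v\|_1\le4C_1\lambda_n(\|v_A\|_1+h).$$

By (a), $\|v_A\|_1\lesssim\sqrt s\,\|v\|_\vartheta$. Both claims follow. ∎

### S.2.2 Proof of Lemma 2

Throughout, $|\nu|\le5$ and $J\ge3$. Put $\tau=1/(50B^4)$. We choose $J$ first, then a small $\delta>0$, and then $R$.

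In the quadratic form (3), each block interacts with 17 others, and the absolute values of its coefficients sum to at most $9J$. Thus the degree is less than $18R$ and the width is at most $\beta+9JB^2/R$. Changing $\nu$ by $h$ gives contrast $hB^2/(2R)$. The stated bounds hold for large $R$.

The same coefficient bound gives a domination property. Given all other blocks and its own sign, the magnitude $\varrho$ of a block has density at most $\Lambda=e^{18JB^2}$ with respect to its law in an isolated block.

A superscript $\circ$ denotes the value of a quantity when every $\varrho$ is replaced by one. Let $n_V$ count the vertical sites. Since $(y_i^\circ)^2+(z_i^\circ)^2=1$ and both graphs are 4-regular,

$$H_\nu^\circ=-J\sum_{\text{row edges}}(y_i^\circ-y_{i'}^\circ)^2-J\sum_{\text{column edges}}(z_i^\circ-z_{i'}^\circ)^2+\nu n_V+\text{const}.\tag{5}$$

We call $J$ times the squared difference the *penalty* of an edge. Put $\mathsf V=\{n_V\ge q/2\}$ and $\mathsf H=\mathsf V^c$.

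**Step 1: Clusters.** Exchanging the blocks at site $i$ reverses $y_i$ and preserves $z_i$ and $S_i'S_i''$. This proves invariance under row flips. Given the unordered pair of block configurations at every site, the signs of the nonzero $y_i$ form a zero-field ferromagnet on the row edges, with couplings $2J|y_iy_{i'}|$.

Attach independent uniform variables $U,U'$ on $[0,1]$ to the two ends of each row edge. Declare the edge open if

$$\max(U,U')^2<1-e^{-4J(y_iy_{i'})_+}.$$

The left side is uniform, so this is the coupling of Edwards and Sokal (1988). In that coupling, given the open edges, signs are constant on open components and independent and uniform across them. Let the clusters be these components. Let $\mathcal F$ be generated by the unordered pairs and the open edges. This proves (a), and $\mathsf V\in\mathcal F$.

Call a site *rough* if one of its blocks has $|\varrho-1|>\delta$, or one of its four uniform variables is at most $\sqrt{4JB\delta}$. A vertical site that is not rough has $|y_i|\le\delta$, and therefore has no open edge.

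By domination and successive conditioning, the probability that all sites in a given set $A$ are rough is at most $\eta^{|A|}$, where

$$\eta=2\Lambda\Pr(|\varrho-1|>\delta)+4\sqrt{4JB\delta}.$$

The probability in this formula refers to an isolated block.

**Step 2: Peierls estimate.** Every set $A$ of at most $q/2$ sites has at least $\iota|A|/2$ boundary edges. To see this, apply expansion within each row and column, and then the Efron–Stein inequality. The boundary has size at least $\iota q\operatorname{Var}(\mathbf 1_A)=\iota|A|(1-|A|/q)$, where the variance is over a uniform site.

On $\mathsf V$, assign to each column the more frequent nonzero value of $z^\circ$ in it, breaking ties by $+1$. A site is a *defect* if its $z^\circ$ differs from this sign. It is *bad* if it is a defect or rough. Let $D_i$ be the connected component of bad sites containing $i$, using both row and column edges. Set $D_i=\varnothing$ if $i$ is not bad.

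Fix a connected set $D$ and subsets with $D^d\cup D^r=D$. Consider the event that $\mathsf V$ holds and $D$ is a bad component whose defects are $D^d$ and whose rough sites are $D^r$. Let $\mathcal P$ be the total penalty of the edges touching $D^d$. Let $D^h\subseteq D^d$ be the horizontal sites of $D$.

- Every edge leaving $D^h$ ends at a vertical site and has penalty $J$. Since $|D^h|\le q/2$, we get $\mathcal P\ge J\iota|D^h|/2$.
- The set $D^d\setminus D^h$ occupies at most half of each column. Every column edge leaving it has penalty at least $J$. Hence $\mathcal P\ge J\iota|D^d\setminus D^h|$.

Together these give $\mathcal P\ge J\iota|D^d|/3$.

Now reverse entire blocks in $D^d$ so that both blocks at each such site have the sign of their column. This map is at most $4^{|D^d|}$-to-one. It preserves the isolated-block weights, the magnitudes and the set of rough sites. No neighbor of $D^d$ outside $D^d$ is a defect, so all penalties touching $D^d$ vanish. By (5), $H_\nu^\circ$ increases by at least $(J\iota/3-5)|D^d|$.

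The change in each term of $H_\nu$ equals its change in $H_\nu^\circ$ times a product $\varrho\varrho'$. For terms involving no rough site, $|\varrho\varrho'-1|\le3\delta$, so their total discrepancy is at most $108J\delta|D^d|$. Every other changed term involves a site of $D^r$, and their total discrepancy is at most $36JB^2|D^r|$. For $\delta\le1/(108J)$, the event therefore has probability at most

$$\big(4e^{6-J\iota/3}\big)^{|D^d|}\big(\eta e^{36JB^2}\big)^{|D^r|}.$$

Choose $\zeta\in(0,1)$ with $\sum_{n\ge1}n^4(192\zeta)^n\le\tau$. Choose $J$, then $\delta$, then $R$, so that both bases above are at most $\zeta$. There are at most $64^n$ connected sets of size $n$ containing $i$, and at most $3^n$ choices of $(D^d,D^r)$ for each. Hence

$$\pi_\nu(|D_i|^4\mathbf 1_{\mathsf V})\le\tau.\tag{6}$$

The same proof gives (6) on $\mathsf H$, with defects defined by rows and $y^\circ$.

On $\mathsf V$, a cluster with more than one site consists of bad sites. Thus $|C_i|\le\max(1,|D_i|)$, which gives the moment bound in (c).

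**Step 3: Balancing the phases.** We have $|H_\nu-H_\nu^\circ|\le9JB\sum|\varrho-1|$, where the sum runs over the $2q$ blocks. For large $R$, integrating out the magnitudes therefore gives each sign configuration the weight $e^{H_\nu^\circ}$, up to a factor between $e^{-q/10}$ and $e^{q/10}$.

Compare in (5) with the configurations $z^\circ\equiv1$ and $y^\circ\equiv1$. Both $\pi_4(\mathsf H)$ and $\pi_{-4}(\mathsf V)$ are at most $(4e^{-2+1/5})^q<1/2$. By continuity, some $\nu_*\in[-4,4]$ has $\pi_{\nu_*}(\mathsf H)=1/2$.

Let $\Pi$ be either product in (b), with $y$ in place of $Y$. By (a), $\mu_0(\Pi\mathbf 1_{\mathsf V})\ge0$. On $\mathsf H$, we have $\Pi\ge(1-\delta)^4\ge0.9$ unless one of its sites is bad. That exception has probability at most $4\tau$ by (6), and $|\Pi|\le B^4$ always. Therefore

$$\mu_0(\Pi)\ge0.9(1/2-4\tau)-4\tau B^4\ge1/4,$$

which proves (b).

**Step 4: Tipping the balance.** Let $W=\frac12\sum_iS_i'S_i''$, so that $W^\circ=n_V-q/2$. By domination, for large $R$ the mean of $W$ given all block signs is within $q/20$ of $W^\circ$.

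Put $F(\nu)=\log(\pi_\nu(\mathsf H)/\pi_\nu(\mathsf V))$. Whenever $F(\nu)\le0$, inequality (6) gives $\pi_\nu(q-n_V\mid\mathsf V)\le2\tau q$. In that case,

$$F'(\nu)=\pi_\nu(W\mid\mathsf H)-\pi_\nu(W\mid\mathsf V)\le q/10-q/2+2\tau q\le-q/4.$$

Since $F(\nu_*)=0$, it follows that $F(\nu_*+h)\le-hq/4$. This completes (c). ∎

### S.2.3 Proof of Lemma 3

**Step 1: Conditional moments.** Let $T,T'$ be independent given $L$. Write $e\sim e'$ if the two links join the same two clusters. By Lemma 2(a), under either base measure,

$$0\le\mu_r(f_Tf_{T'}\mid\mathcal F)\le a^2\,\#\{(e,e')\in T\times T':e\sim e'\}\le\omega^2.\tag{7}$$

The same holds with $T'=T$. Thus $v_T=\mu_r(f_T^2\mid\mathcal F)$ satisfies

$$v_T\le\omega^2,\qquad v_T\le a^2\sum_{(i,i')\in T}|C_i||C_{i'}|.\tag{8}$$

Given $\mathcal F$, each $g\in\{f_T,f_T+f_{T'}\}$ is a bilinear form in the left and right cluster signs. Its law is symmetric, with variance $v\le4\omega^2$. Bonami's inequality for degree-two polynomials gives $\|g\|_k\le(k-1)\sqrt v$ for $k\ge2$ (O'Donnell, 2014, Theorem 9.21). Summing the exponential series, for small $c_*$,

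$$1+v/2\le\mu_r(e^g\mid\mathcal F)\le1+v/2+Cv^2.\tag{9}$$

Consequently,

$$A_r:=\frac{\mu_r(e^{f_T+f_{T'}})}{\mu_r(e^{f_T})\,\mu_r(e^{f_{T'}})}\le1+\mu_r(f_Tf_{T'})+C\mu_r(v_T^2+v_{T'}^2).\tag{10}$$

In particular, $A_0\le e^{C\omega^2}$.

**Step 2: Information about $L$.** Consider case (ii), where $\mu_1(\mathsf V^c)\,\omega^2\le da^2$. By (8), Cauchy–Schwarz and Lemma 2(c),

$$\mu_1(v_T^2)\le\mu_1(\mathsf V^c)\,\omega^4+2(dta^2)^2\le3da^2.$$

The last step uses $(dta^2)^2=da^2\omega^2$ and $\omega\le1$.

Put $\Gamma_T(e')=\sum_{e\in T}\mu_1(\mathsf V\cap\{e\sim e'\})$. Exactly $|C_i||C_{i'}|$ links are equivalent to $(i,i')$. Hence Lemma 2(c) gives

$$\Gamma_T(e')\le2,\qquad \sum_{e'}\Gamma_T(e')\le2dt.$$

Splitting (7) over $\mathsf V$ and $\mathsf V^c$, and using (10), we obtain

$$A_1\le\exp\Big(Cda^2+a^2\sum_{e'\in T'}\Gamma_T(e')\Big).$$

If $c_*\le1/2$, convexity gives $e^{Na^2x}\le1+Qx$ for $0\le x\le2$. Since $T'$ is $tQ$-spread, (4) yields

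$$\mathbb E[A_1^{n_1}\mid L,T]\le e^{CNda^2+2d}.$$

Given $L$, the $\chi^2$ divergence of the data law from $\mu_0^{\otimes n_0}\otimes\mu_1^{\otimes n_1}$ is $\mathbb E[A_0^{n_0}A_1^{n_1}\mid L]-1$. Using $\mathrm{KL}\le\log(1+\chi^2)$, the mutual information between $L$ and the data satisfies

$$I\le Cn_0\omega^2+CNda^2+2d\le d\,(2Cc_*\log Q+2).\tag{11}$$

In case (i), the source is independent of the design. Then $I\le Cn_0\omega^2$, and the final bound in (11) also holds.

**Step 3: Correlation with the hidden function.** For a row pair $l$, let $\mathcal H_l$ be the space of functions that are odd under the flip of each of its two rows and even under all other row flips. These spaces are mutually orthogonal in $L^2(\mu_0)$. We can write $f_T=\sum_{l\in L}f_l$, where $f_l\in\mathcal H_l$ and $|f_l|\le ta$.

Lemma 2(b) gives $\mu_0(f_T^2)\ge\kappa\omega^2$, and Bonami's inequality gives $\mu_0(f_T^4)\le81\omega^4$. By Hölder's inequality,

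$$\mu_0(|f_T|)\ge3\xi\omega,\qquad \xi:=\kappa^{3/2}/27.\tag{12}$$

Let $\phi_l$ be the projection of $\phi$ on $\mathcal H_l$, and let $\mathcal B=\{l:\|\phi_l\|_2>\xi/\sqrt d\}$. Since $\sum_l\|\phi_l\|_2^2\le1$, we have $|\mathcal B|\le d/\xi^2$ and

$$\mu_0(\phi f_T)\le ta\sum_{l\in L}\|\phi_l\|_2\le ta\big(\xi\sqrt d+\sqrt{|\mathcal B\cap L|}\big).$$

If $L$ were independent of the data, (4) would give $\mathbb E\,Q^{|\mathcal B\cap L|}\le e^{d/\xi^2}$. The Donsker–Varadhan inequality therefore gives

$$\mathbb E|\mathcal B\cap L|\le\frac{I+d/\xi^2}{\log Q}.$$

By (11), this is at most $\xi^2d$ for small $c_*$ and large $Q_*$. Hence $\mathbb E\,\mu_0(\phi f_T)\le2\xi\omega$. Subtracting from (12) proves the lemma. ∎

### S.2.4 Proof of Theorem 1

**(a) Upper bounds.** Put $\varphi(r)=r\min(r,\lambda_0)$. Suppose $u^*$ is feasible in (2) and does not depend on the target sample. Lemma 1(b), together with $\|\hat\theta_j(r)-u^*\|_1\le2r$, gives with high probability

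$$\|\hat\theta_j(r)-\theta_j\|_\theta^2\lesssim\|u^*-\theta_j\|_\theta^2+\varphi(r).$$

By (1) and Lemma 1(c), three estimators are available.

- The target lasso has risk $O(s\lambda_0^2)$.
- Take $r=C(s\lambda+h)$ and $u^*=\theta_j$. The risk is $O(\varphi(s\lambda)+\varphi(h))$, and $\varphi(s\lambda)=s\lambda^2\min(s,\sqrt{N/n_0})$.
- Take $r=h$ and $u^*=\hat w_j+\theta_j-w_j$. The exponents defining $P_\theta$ and $P_w$ differ by at most $ph/2$, so $P_\theta\le e^{ph}P_w$. The risk is $O(e^{ph}\lambda(s\lambda+h)+\varphi(h))$.

If $h>s\lambda$, use the better of the first two. Otherwise, use the best of all three. This gives $\mathcal R^*\lesssim\Psi(e^{ph})$ for every $M$.

For $M<1$, the Dobrushin covariance estimate (Föllmer, 1982) gives $|\mathbb E_\theta X_kX_l|\le\sum_{n\ge0}(|\theta|^n)_{kl}$, where $|\theta|$ is taken entrywise. With Lemma 1(a), this yields

$$\|v\|_\theta^2\le\|v\|_2^2/(1-M)\lesssim\|v\|_w^2.$$

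So a constant replaces $e^{ph}$ in the third bound. Finally, $(\mathcal E^*)^2\le2\mathcal R^*$ by (1) and Jensen's inequality.

**(b) The design.** Set $C_0=64R$, $s'=\lfloor s/(2R)\rfloor$ and $Q=\lfloor p^{\epsilon/2}\rfloor$. Given positive integers $d,t$ with $dt\le s'$, take

$$K=dQ,\qquad m=\Big\lfloor\frac{p-1}{2RK}\Big\rfloor.$$

Since $dt^2Q^2\le p^{1-\epsilon}$, we have $m\ge t^2Q$ and $q\ge p/(8R)$.

Let $X_j$ be the only left row. Divide the other rows into $d$ groups of size $Q$, and choose one row uniformly from each group. In every chosen row, choose one site uniformly from each of $t$ disjoint segments of length $tQ$, and link it to $X_j$. With all choices independent, this is a $(d,t,Q)$-design.

Tilting by $f_T$ gives node $j$ exactly $2Rdt\le s$ couplings, each of size $a/(2R)$. Every other spin gains at most one such coupling. The degree and width constraints therefore hold when $dta$ is at most a small constant.

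**(c) Reduction to Lemma 3.** Write $f_T=x_jU(x_{\setminus j})$, where $|U|\le dta\le1$. Under $\mu_0^T$, the covariates have density $\cosh U/\mu_0(\cosh U)$ with respect to $\mu_0$, and $X_j$ has conditional mean $\tanh U$. For a classifier $\chi$ with values $\pm1$, put $\phi=x_j\chi$. Then

$$\mathcal E_j=\frac{\mu_0(|\sinh U|\,\mathbf 1\{\chi U<0\})}{\mu_0(\cosh U)}\ge\frac{\mu_0(|f_T|-\phi f_T)}{2\cosh1}.$$

Thus $\mathcal E^*\gtrsim\omega$ whenever Lemma 3 applies and the pairs lie in $\Theta(s,h,M)$.

**(d) Choice of parameters.** Let $c>0$ be a small constant. For the first term of $\Psi$, use case (ii) with

$$a=c\lambda,\qquad t=\big\lfloor\min\{s',\sqrt{N/n_0},e^{ph/C_0}\}\big\rfloor,\qquad d=\lfloor s'/t\rfloor.$$

The hypotheses of Lemma 3 hold because

$$\omega\le dta\le c,\qquad n_0t^2a^2\le Na^2=c^2\log p,\qquad t^2\le e^{ph/(32R)}\le e^{hq/4}.$$

Source and target have the same row $j$ and contrast at most $h$. We obtain $\omega^2\asymp st\lambda^2$, as required.

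For the second term, assume $h>0$ and use case (i) with

$$t=1,\qquad a=c\min(h,\lambda_0),\qquad d=\big\lfloor\min\{s',\max(1,h/\lambda_0)\}\big\rfloor.$$

The contrast and $\omega$ are at most $da\le ch$, and $n_0a^2\le c^2\log p$. We obtain $\omega^2\asymp\min\{h^2,h\lambda_0,s\lambda_0^2\}$. The larger of the two bounds proves the theorem. ∎

### S.2.5 Proof of Theorem 2 and Corollary 1

Put $r=\min\{\max(\lambda,h),\lambda_0\}$. The claimed rate is of order $\min(1,p\lambda_0r)$.

**(a) Upper bound.** By Lemma 1(c), either the source lasso or the target lasso estimates every row of $\theta$ within $Cr$ in $\ell_1$ norm. Maximize the full target likelihood over symmetric matrices whose rows lie in these balls, returning zero if there are none. When $\theta$ is feasible, the maximizer $\hat\theta$ satisfies

$$\mathrm{KL}(P_\theta\|P_{\hat\theta})\le\sum_{k<l}(\hat\theta-\theta)_{kl}(\hat\Sigma-\Sigma)_{kl}\lesssim pr\lambda_0.\tag{13}$$

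Here $\hat\Sigma$ and $\Sigma$ are the empirical and population target second moments. The last step holds with high probability by Hoeffding's inequality. Pinsker's inequality completes the bound.

**(b) The design.** For a small constant $c>0$, take

$$a=cr,\qquad t=\lfloor\lambda_0/r\rfloor,\qquad b=\Big\lfloor\min\Big\{\frac p{8Rt},\ \lambda_0^{-2}\Big\}^{1/3}\Big\rfloor,\qquad d=b^3.$$

Since $ph\ge1$, we have $p/t\ge\min(\lambda_0^{-1},p)$. With $n_0\ge p^\epsilon$, this gives $b\ge p^{\epsilon/10}$ and $t\le p$. Take $K=2b^2$ and $m=\lfloor(p-1)/(2RK)\rfloor$. Then $m\ge bt$ and $q\ge p/(8R)$.

Use $b^2$ left and $b^2$ right rows, and divide each side into $b$ groups of size $b$. Let $L$ be the union of independent uniform perfect matchings, one between each left group and each right group. Then $|L|=d$, and every row lies in $b$ pairs. The inequality $n(n-1)\cdots(n-k+1)\ge(n/e)^k$ shows that $L$ is $Q$-spread with $Q=b/e$.

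Given $L$, fix $t$ links for each pair in $L$, with all endpoints distinct. This is possible because $m\ge bt$. Obtain $T$ by applying an independent uniform permutation to the sites of each row. For any set $A$ of links, summing over their possible preimages gives

$$\Pr(A\subseteq T\mid L)\le t^{|A|}(e/m)^{2|A|}\le(tQ)^{-|A|}.$$

So $(L,T)$ is a $(d,t,Q)$-design.

Each spin gains at most $2R$ couplings, of total size at most $a$, so the degree and width constraints hold. Also,

$$\omega\le c,\qquad n_0t^2a^2\le c^2\log p,\qquad \omega^2\asymp\min(1,p\lambda_0r).$$

If $h\ge\lambda$, then $a\le h$, and we use case (i) of Lemma 3. If $h<\lambda$, then $Na^2=c^2\log p$. Moreover $t^2\le p^2\le e^{hq/4}$ because $h\ge h_0$, so case (ii) applies.

**(c) Reduction to Lemma 3.** For an estimator $\hat P$, put $g=\hat P/\mu_0-1$ and $\phi=\operatorname{sign}g$. Pointwise, $|f_T|-\phi f_T\le2|f_T-g|$.

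Let $Z=\mu_0(e^{f_T})$. By (9), $1\le Z\le1+\omega^2$. Since $\mu_0(f_T)=0$,

$$\mu_0\big(|e^{f_T}/Z-1-f_T|\big)\le\mu_0\big(e^{f_T}-e^{f_T}/Z\big)+\mu_0\big(e^{f_T}-1-f_T\big)=2(Z-1)\le2\omega^2.$$

Lemma 3 now gives

$$\xi\omega\le4\,\mathbb E\,\mathrm{TV}(\hat P,\mu_0^T)+4\omega^2.$$

For $c\le\xi/8$, this yields $\mathcal T^*\ge\xi\omega/8$ and proves Theorem 2.

**(d) Corollary 1.** Applying the argument for (13) to the source gives a Kullback–Leibler error $O(p\lambda(\lambda+h_0))$, which proves statement 1. Applying it to the target, with balls of radius $h_0$ around the rows of $w$, gives $O(ph_0\lambda_0)=o(1)$. This proves statement 2. Statement 3 follows from Theorem 2, since $ph_0\lambda_0\to0$ and $\lambda\le\lambda_0$. ∎

### S.2.6 Proof of Theorem 3

Put $\rho=s\lambda+h\le2$. Condition on a first half-sample for which Lemma 1(c) holds at every node. Define $g_k$ as $\hat g_k$, with $w$ in place of $\hat w$, and let

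$$\alpha_k=\sum_{l\ne j,k}(w_{jl}-\hat w_{jl})X_l,\qquad \alpha_k'=\sum_{l\ne j,k}(w_{kl}-\hat w_{kl})X_l.$$

By Lemma 1(a) and (c), $\mathbb E_w(\alpha_k^2+\alpha_k'^2)\lesssim\lambda\rho$ and $\|\hat g_k-g_k\|_\infty\lesssim\rho$.

Given the other spins, the source law of $(X_j,X_k)$ is $e^{w_{jk}x_jx_k}/(g_kZ_k)$, with a normalizer $Z_k\asymp1$. Write $\mathbf 1_\pm=\mathbf 1\{x_jx_k=\pm1\}$ and $D_k=\mathbb E_w[2/Z_k]$. Then $\mathbb E_w[g_k\mathbf 1_\pm]=e^{\pm w_{jk}}D_k$, and

$$\mathbb E_w[\hat g_k\mathbf 1_\pm]=e^{\pm w_{jk}}\,\mathbb E_w\big[2\cosh(\alpha_k\pm\alpha_k')/Z_k\big]=e^{\pm w_{jk}}D_k+O(\lambda\rho).$$

By Hoeffding's inequality, with high probability and uniformly in $k$,

$$(\mathbb P_n-\mathbb E_w)[(\hat g_k-g_k)\mathbf 1_\pm]=O(\lambda\rho),\qquad(\mathbb P_n-\mathbb E_w)[g_k\mathbf 1_\pm]=O(\lambda).$$

The sample-size condition implies $s\lambda\to0$. Expanding the logarithms therefore gives

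$$\tilde w_{jk}=w_{jk}+\mathbb P_n\psi_k+O(\lambda\rho),\qquad \psi_k=\frac{x_jx_ke^{-w_{jk}x_jx_k}g_k}{2D_k}.\tag{14}$$

Each $\psi_k$ is bounded and has mean zero given $X_{\setminus k}$. Hence $\max_k|\tilde w_{jk}-w_{jk}|\le C_2\lambda$ with high probability. Since $|w_{jk}-\theta_{jk}|\le h$, thresholding recovers the signed support, and $\|\tilde\theta_j\|_1\le M+C_2s\lambda\le M+1$.

For $l\ne k$, the conditional mean-zero property of $\psi_l$ gives

$$|\mathbb E_w\psi_k\psi_l|\lesssim\|\partial_l\psi_k\|_\infty\lesssim|w_{jl}|+|w_{kl}|.$$

The covariance matrix of $(\psi_k)$ thus has bounded row sums, and hence bounded operator norm. For every fixed $x\in\{-1,1\}^p$,

$$\mathbb E\Big(\sum_{k\in S_j}x_k\,\mathbb P_n\psi_k\Big)^2\lesssim s/N.$$

By (14), the rest of $\tilde\theta_j-\theta_j$ has $\ell_1$ norm $O(h+s\lambda\rho)=O(h+s^2\lambda^2)$. Average over $x\sim P_\theta$, apply (1), and use $s^4\lambda^4\le s/N$. ∎

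### S.2.7 Proof of Corollary 2

Take the target $\mu_0$ and the source $\mu_1$, with $h=h_0$, $K=n_*$ and $m=\lfloor(p-1)/(2Rn_*)\rfloor$. Node $j$ is isolated, so $\theta_j=w_j=0$. The Hessians are $H_0=\Sigma_0$ and $H_A=(n_0\Sigma_0+n_1\Sigma_1)/N$, where $\Sigma_r$ is the second-moment matrix of $X_{\setminus j}$ under $\mu_r$.

Choose $v$ so that $v^\top X_{\setminus j}$ is the sum of $Y_i$ over one row. Lemma 2 gives

$$v^\top\Sigma_0v\ge\kappa m^2,\qquad v^\top\Sigma_1v\le2m+m^2e^{-hq/4}\le3m.$$

An induced norm is at least the spectral radius. Therefore

$$\|H_A^{-1}H_0\|_1\ge\frac{v^\top H_0v}{v^\top H_Av}\ge\Big(\frac{n_0}N+\frac3{\kappa m}\Big)^{-1}\gtrsim\min(N/n_0,\,p).$$

This completes the proof. ∎
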